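# How Many Targets Can Multi-Target Shrinkage Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartz, Höhne and Müller proved that Multi-Target Shrinkage of a mean is consistent when the dimension $p$ grows while the numbers $n$ of observations and $K$ of targets stay fixed. We determine how fast $K$ may grow. We assume that the targets are independent of the sample, that observations and targets lie within $\mathcal O(\sqrt p)$ of the mean in fourth moment, and that the covariance has trace of order $p$ and largest eigenvalue polynomially smaller than $p$. Under these assumptions, some fixed number of observations suffices to match the optimal shrinkage intensities if and only if $K$ is quasi-polynomial, that is, $\log K\le(\log p)^{\mathcal O(1)}$.

For every fixed $n\ge2$ we construct $\exp(\mathcal O((\log p)^n))$ data sets, with identity covariance and bounded, pairwise independent coordinates, on which every estimator misses the oracle by asymptotically at least 30% of the risk of the sample mean. Conversely, for every integer $A\ge1$, $(6A+6)^{2A}$ observations suffice when $\log K\le(\log p)^A$. The estimator in the converse is not claimed to be computationally efficient.

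**Keywords:** Shrinkage, Aggregation, Minimax lower bounds, Reed–Muller codes, Hypercontractivity

## 1. Introduction and Motivation

Shrinkage reduces the error of an unbiased estimator by moving it towards a target (Stein, 1956; Ledoit and Wolf, 2004). Multi-Target Shrinkage (MTS), introduced by Bartz et al. (2014), uses $K$ targets and obtains their weights from a quadratic program. Its authors prove consistency in the *finite observations large dimensional limit* (FOLDL), where $p\to\infty$ with $n$ fixed. Their assumptions involve only low moments and weak dependence between pairs of coordinates.

Their theory keeps $K$ fixed, although their experiments use as many as 80 targets. This raises the question of how far the FOLDL theorem extends in $K$, for MTS or for any other method.

Earlier work suggests two very different answers.

- **Exponentially many targets.** For isotropic Gaussian noise, convex aggregation allows $\log K=o(p)$ (Tsybakov, 2003). The work closest to our setting is that of Marienwald et al. (2021) and Blanchard et al. (2024), who combine many sample means in high dimension. The Gaussian guarantees of the latter allow $\log K$ to grow like a power of the effective dimension.
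- **Polynomially many targets.** Under moment assumptions, the standard tool is a median combined with a union bound (see Lugosi and Mendelson, 2019). With fixed $n$, a median fails with polynomially small probability, so this argument covers $K=p^{\mathcal O(1)}$. Recent results on heavy-tailed means concern constraint sets under a lower bound on the sample size (Peng et al., 2026), or specific norms (Aden-Ali et al., 2026).

We show that the answer lies between the two. A bounded number of observations can handle every quasi-polynomial growth rate of $K$, and no faster one. The lower bound uses a Reed–Muller code observed on random hyperplanes. The upper bound rests on a dimension-free result: a bounded number of observations determines quasi-polynomially many linear functionals of a mean simultaneously. We know of no earlier result of either kind.

Several ideas in the proofs come from elsewhere.

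- The use of a random walk to relate expansion to large eigenvalues follows Arora et al. (2010). Barak et al. (2012) used Reed–Muller codes to show the limits of that argument.
- Hypercontractivity of a pair of random variables goes back to Ahlswede and Gács (1976).
- Fitting many linear functionals by repeated Gibbs sampling is the method of Hardt et al. (2012).
- Reproducing an ideal computation through shared randomness is the idea of replicable learning (Impagliazzo et al., 2022). We implement it with exponential clocks, as in Li and El Gamal (2018).

Section 2 fixes the setting. Section 3 gives the lower bound and Section 4 its converse. All proofs are in the appendix.

## 2. Notation, assumptions and asymptotic framework

**General notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball, and logarithms are natural unless a base is given. For a finite nonempty set $\mathcal U$ of vectors, called a *dictionary*, we write
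$$\|z\|_{\mathcal U}=\max_{u\in\mathcal U}|\langle u,z\rangle|.$$

**Notation for MTS.** The observations $x_1,\dots,x_n\in\mathbb R^p$ are i.i.d. with mean $\mu$, covariance $C$ and sample mean $\hat\mu$. The targets are $T^1,\dots,T^K$. For intensities $\lambda_k\ge0$ with $\sum_k\lambda_k\le1$, put
$$\hat\mu^{\rm MTS}(\lambda)=\Big(1-\sum_k\lambda_k\Big)\hat\mu+\sum_k\lambda_kT^k,\qquad \Delta^{\rm MTS}(\lambda)=\mathbb E\|\hat\mu^{\rm MTS}(\lambda)-\mu\|^2 .$$
The oracle intensities $\lambda^\star$ minimize $\Delta^{\rm MTS}$. The risk of the sample mean is $\Delta^{\hat\mu}=\operatorname{tr}C/n$.

**Distributional assumptions.** Fix $B\ge200$ and $\tau\in(0,1]$. We assume:

- **(B1)** $\operatorname{tr}C\ge p/B$ and $\|C\|_{\rm op}\le Bp^{1-\tau}$.
- **(B2)** $\mathbb E\|x_1-\mu\|^4\le Bp^2$, and $\mathbb E\|T^k-\mu\|^4\le Bp^2$ for every $k$.
- **(B3)** $(T^1,\dots,T^K)$ is independent of $(x_1,\dots,x_n)$.

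Assumption (B1) follows from (A1), (A2) and (M2′) of Bartz et al., with $\tau=(1-\tau_\gamma)/2$. Assumption (B2) follows from their (A1), (A3) and (M1), applied to centred coordinates with constants uniform in $k$. Assumption (B3) covers sample means of independent additional data sets. Their condition (M4) is not needed.

**Asymptotic setting.** We let $p\to\infty$ with $n$ fixed and $K=K(p)$. The minimax relative regret is
$$\rho(n,p,K)=\inf_{\tilde\mu}\ \sup\ \frac{\mathbb E\|\tilde\mu-\mu\|^2-\Delta^{\rm MTS}(\lambda^\star)}{\Delta^{\hat\mu}} .$$
The infimum runs over all estimators based on the observations and the targets. The supremum runs over all models satisfying (B1)–(B3). We say that *consistency is possible* if $\limsup_p\rho\le0$.

## 3. A limit on the number of targets

Let $n\ge2$, let $q$ be the least power of two with $q\ge n$, and let $d=\lceil\log_qp\rceil$. Label the coordinates by distinct points $z_1,\dots,z_p\in\mathbb F_q^d$. Fix a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$.

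Each polynomial $f$ over $\mathbb F_q$ in $d$ variables, of total degree at most $n$, defines a distribution $P_f$ on $\mathbb R^p$. To sample from it, draw a uniformly random affine function $g:\mathbb F_q^d\to\mathbb F_q$ and set
$$x(i)=q\,\mathbf 1\{g(z_i)=0\}\,\mu_f(i),\qquad \mu_f(i)=\frac{\chi(f(z_i))}{\sqrt{q-1}} .\tag{1}$$
An observation is thus a rescaled copy of $\mu_f$ with missing values.

**Theorem 1 (FOLDL lower bound).** *Let $n\ge2$, $p\ge2n$ and $K\ge p\,q^{\binom{d+n}{n}}$. Then*
$$\rho(n,p,K)\ge0.3-1/p .$$
*The bound holds on a family of models whose targets are sample means of additional data sets. Every data set in this family has $n$ observations, identity covariance, and pairwise independent coordinates bounded by $2\sqrt n$.*

**Proof.** See Appendix A.1.

For fixed $n$, the required number of targets is $\exp(\mathcal O((\log p)^n))$. In the terms of Bartz et al., the example has $\tau_\gamma=0$, and every covariance in (M4) vanishes. The obstruction therefore needs neither a dominant eigendirection nor heavy-tailed coordinates.

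Bartz et al. define consistency through $\Delta^{\rm MTS}(\hat\lambda)$, rather than through the risk of the resulting estimator. The example rules out this notion too. Let $\mu^k$ denote the target means. If $\Delta^{\rm MTS}(\hat\lambda)=o_P(p)$ for a uniformly random $f$, then the weight on $\hat\mu$ tends to zero and $\sum_k\hat\lambda_k\mu^k$ has risk $o(p)$. The proof excludes this even when all $\mu^k$ are known.

No other choice of sign vectors lowers the exponent $n$ in this construction.

**Proposition 2 (optimality of the construction).** *Fix $n\ge2$. Let the observations be generated as in (1), with a mean belonging to a known set $\mathcal C\subset\{\pm(q-1)^{-1/2}\}^p$. If $\log|\mathcal C|=o((\log p)^n)$, then some estimator has risk $o(p)$ uniformly over $\mathcal C$.*

**Proof.** See Appendix A.2.

## 4. Multi-Target Shrinkage with quasi-polynomially many targets

### 4.1 Estimation of the intensities

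The loss of MTS is a quadratic function of the intensities:
$$\|\hat\mu^{\rm MTS}(\lambda)-\mu\|^2=\|\hat\mu-\mu\|^2+\lambda^\top\hat A\lambda-2\lambda^\top b^\circ,\tag{2}$$
where
$$\hat A_{kl}=\langle T^k-\hat\mu,T^l-\hat\mu\rangle,\qquad b^\circ_k=\langle\hat\mu-T^k,\hat\mu-\mu\rangle .$$
Only $b^\circ$ is unknown. Bartz et al. replace all its entries by one estimate $\hat b\ge0$ of $\Delta^{\hat\mu}$.

This choice can already fail with $4p$ targets. Take (1) with $q=2$ and use the support points of $P_f$ as deterministic targets. Both $\mu$ and $\hat\mu$ lie in their convex hull. The oracle risk is then zero, while every minimizer of the estimated objective returns $\hat\mu$.

We will instead estimate all inner products $\langle T^k,\mu\rangle$ simultaneously.

Let $\mathcal X$ be a finite subset of the unit ball of a Euclidean space of any dimension. Call a pair $(\mu,P)$ **$r$-accurate** if $\mu\in\mathbb B$, $P$ is a measure on $\mathcal X$ of mass at most one, and
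$$\sum_xP(x)\langle v,x-\mu\rangle^2\le\|v\|^2/r\qquad\text{for all }v .$$
Missing mass will represent observations that fall outside the ball.

**Theorem 3 (simultaneous estimation of linear functionals).** *For every integer $A\ge1$ there are $\alpha,\eta,r_0>0$ with the following property. Let $n=(6A)^{2A-2}$ and $r\ge r_0$. Let $\mathcal X,\mathcal U\subset\mathbb B$ be finite, with $\log|\mathcal U|\le\frac12(\log r)^A$. Then there is a map $m:\mathcal X^n\to\mathbb B$ such that every $r$-accurate pair satisfies*
$$P^n\Big(\|m-\mu\|_{\mathcal U}>e^{-(\log r)^\alpha}\Big)\le r^{-\eta}.$$

**Proof.** See Appendix A.3.

The case $A=1$ is a union bound. The induction step uses two batches of observations. The first batch narrows a Gibbs sample from $\mathcal U$ down to a much shorter list, and the second identifies it within that list. The Gibbs sample depends only on $\mu$ and on auxiliary randomness. The same observations can therefore be reused over many rounds of gradient descent without overfitting.

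### 4.2 Consistency of MTS of the mean

**Theorem 4 (FOLDL consistency with many targets).** *Fix integers $A\ge1$ and $n\ge(6A+6)^{2A}$, and let $\log K\le(\log p)^A$. There are data-driven intensities $\tilde\lambda$ such that, uniformly over models satisfying (B1)–(B3),*
$$\frac{\mathbb E\|\hat\mu^{\rm MTS}(\tilde\lambda)-\mu\|^2-\Delta^{\rm MTS}(\lambda^\star)}{\Delta^{\hat\mu}}\le\mathcal O\Big(\frac1{\log p}\Big).$$

**Proof.** See Appendix A.4.

The estimator discards very distant targets and solves the MTS quadratic program with the original matrix $\hat A$. Only the linear term changes. It uses the value of $\tau$, but no other knowledge of the distributions.

Theorems 1 and 4 together give the characterization.

**Corollary 5 (the range of FOLDL consistency).** *Let $K(p)$ be any sequence. Under (B1)–(B3), consistency is possible for some fixed $n\ge2$ if and only if there is an $A$ with $\log K(p)\le(\log p)^A$ for all large $p$.*

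## 5. Discussion

Under (B1)–(B3), FOLDL consistency extends from a fixed number of targets to quasi-polynomially many, and no estimator extends it further. The Gaussian range $\log K=o(p)$ thus requires more than bounded, pairwise independent coordinates.

Two questions remain open. First, for $\log K=(\log p)^A$ with integer $A\ge2$, our bounds place the required number of observations between $A$ and $(6A+6)^{2A}$. Proposition 2 suggests that the lower end is closer to the truth. Second, our estimator is obtained from a minimax theorem, and we do not know whether one can be computed in time polynomial in $p$ and $K$.

## Appendix A. Proofs

We use the following form of the minimax theorem. Let $(\Lambda_\omega)$ be continuous convex functions on a compact convex subset of a Euclidean space. If every finite convex combination of them has minimum at most $c$, then there is a point at which all of them are at most $c$. For finitely many functions this is Sion's theorem (1958), and the general case follows by compactness.

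### A.1 Proof of Theorem 1 (FOLDL lower bound)

**The assumptions.** The values $g(z_i)$ are uniform and pairwise independent. Hence $P_f$ has mean $\mu_f$, identity covariance and pairwise independent coordinates. The coordinates are bounded by $q/\sqrt{q-1}\le2\sqrt n$. Each centred coordinate has fourth moment at most $q\le p$, so $\mathbb E\|x-\mu_f\|^4\le2p^2$.

There are $q^{\binom{d+n}n}$ polynomials $f$. For each of them take $p$ independent data sets of $n$ observations from $P_f$. If $K$ is larger, add further data sets from $P_0$. The main sample is drawn from $P_f$ for an unknown $f$, and the law of the additional data does not depend on this choice.

Minkowski's inequality gives
$$\mathbb E\|T^k-\mu_f\|^4\le(2+2^{1/4})^4p^2\le200p^2 ,$$
so (B1)–(B3) hold. We have $\Delta^{\hat\mu}=p/n$. Averaging $p$ targets with the correct mean gives $\Delta^{\rm MTS}(\lambda^\star)\le1/n$.

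**The Bayes risk.** Draw $f$ uniformly, and reveal the affine functions $g_1,\dots,g_n$ of the main sample. For every $c\in\mathbb F_q$, the substitution
$$f\mapsto f+c\,g_1g_2\cdots g_n$$
preserves the prior and leaves all observations unchanged.

Consequently, $f(z_i)$ has a uniform posterior whenever all $g_s(z_i)$ are nonzero. In that case $\mu_f(i)$ has posterior variance $1/(q-1)$. The Bayes risk, divided by $p/n$, is therefore at least
$$\frac n{q-1}\Big(1-\frac1q\Big)^n=\frac nq\Big(1-\frac1q\Big)^{n-1}\ge\frac nq\,e^{-(n-1)/(q-1)}\ge\frac nq\,e^{-n/q}>0.3 .$$
The last two steps use $1/2<n/q\le1$. Subtracting the relative oracle risk, which is at most $1/p$, proves the theorem. ∎

### A.2 Proof of Proposition 2 (optimality of the construction)

Suppose the claim fails. By the minimax theorem there are $\varepsilon>0$ and, for infinitely many $p$, priors on $\mathcal C$ with the following property. Given $n$ observations, the expected posterior variance of the sign of $\mu(i)$, averaged over $i$, is at least $3\varepsilon$. These variances lie in $[0,1]$. Hence, with probability at least $\varepsilon$, at least $\varepsilon p$ signs have posterior variance at least $\varepsilon$. Call these coordinates *uncertain*.

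Draw $N=\lfloor\log_q(\varepsilon p/2)\rfloor$ observations, and let $\mathcal M$ record their patterns of missing values. The variable $\mathcal M$ is independent of $\mu$. For an $n$-element set $S\subset\{1,\dots,N\}$, let $Z_S$ consist of the coordinates that are missing in exactly the observations indexed by $S$.

If $S'\ne S$ is another $n$-element set, the observations $x_S$ reveal $\mu$ on $Z_{S'}$. The chain rule for entropy therefore gives
$$\log|\mathcal C|\ge\sum_{|S|=n}\operatorname{Ent}\big(\mu|_{Z_S}\ \big|\ x_S,\mathcal M\big).$$

Fix $x_S$ with at least $\varepsilon p$ uncertain coordinates. All of them are missing in $x_S$. Each lies in $Z_S$ with probability $q^{-(N-n)}$, and these events are pairwise independent. The expected number in $Z_S$ is at least $2$. By Chebyshev's inequality, there is at least one with probability at least $1/2$.

The remaining patterns do not change the posterior of $\mu$, and a sign of variance $v$ has entropy at least $v\log2$. Thus
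$$\log|\mathcal C|\ge\binom Nn\frac{\varepsilon^2\log2}{2},$$
which contradicts $\log|\mathcal C|=o((\log p)^n)$. ∎

### A.3 Proof of Theorem 3 (simultaneous estimation of linear functionals)

For a given $r$, let $\mathsf{Est}(n,H,\delta,\varepsilon)$ denote the following statement:

> For all finite $\mathcal X,\mathcal U\subset\mathbb B$ with $|\mathcal U|\le e^H$, there is a map $m:\mathcal X^n\to\mathbb B$ such that $P^n(\|m-\mu\|_{\mathcal U}>\delta)\le\varepsilon$ for every $r$-accurate pair.

The next three lemmas use parameters satisfying
$$H\ge2,\quad0<\kappa\le\tfrac12,\quad a\ge\max(4,2\log H),\quad V\ge\max(a,20),\quad r\ge e^{10V}.\tag{3}$$
From these we define
$$\theta=\min\Big(\frac12,\frac V{\kappa H}\Big),\qquad \frac1s=1-\theta+\theta\kappa,\qquad k=\Big\lceil\frac{\log H}\kappa\Big\rceil,$$
$$a'=(2k+1)a,\qquad \delta=e^{-a},\qquad \beta=e^a,\qquad h=3\kappa H+5V .$$

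**Lemma 6 (a smaller dictionary).** *Let $(u,\mathbf x)$ be a pair of finitely valued random variables, where $u$ takes at most $e^H$ values in $\mathbb B$. Suppose that*
$$\mathbb E[f(u)g(\mathbf x)]\le\|f\|_{L^s}\|g\|_{L^{1/\theta}}\qquad\text{for all }f,g\ge0 .\tag{4}$$
*Then $u=v(u)+w(u)$, where*
$$\mathbb E\|v\|^2\le1,\qquad\mathbb E\|w\|^2\le1,\qquad\mathbb E\big\|\mathbb E[w\mid\mathbf x]\big\|^2\le\delta^2 .$$
*Moreover, there are a dictionary $\mathcal Y\subset\mathbb B$ with $\log|\mathcal Y|\le6a'/\theta$ and a function $c\ge0$ with $\mathbb E\,c(u)\le7\delta$, such that*
$$|\langle v(u),z\rangle|\le c(u)\qquad\text{whenever }\|z\|\le2\text{ and }\|z\|_{\mathcal Y}\le e^{-a'} .$$

**Proof.** Let $\nu$ be the law of $u$, restricted to its support. Put $Tf=\mathbb E[\mathbb E[f\mid\mathbf x]\mid u]$. This is a positive semidefinite Markov operator on $L^2(\nu)$.

Let $v$ be the spectral projection of the vector-valued function $u\mapsto u$ onto the eigenvalues of $T$ that are at least $\delta^2$, and put $w=u-v$. The three moment bounds follow, since $\mathbb E\|\mathbb E[w\mid\mathbf x]\|^2=\mathbb E\langle w,Tw\rangle$. Also $v=T^ky$ for a function $y$ with
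$$(\mathbb E\|y\|^2)^{1/2}\le R:=\delta^{-2k}=\delta e^{a'} .$$

Put $t=1/(1-\theta)$. For a probability density $f$ with respect to $\nu$, duality in (4) and Hölder's inequality give
$$\|Tf\|_{L^t}\le\|f\|_{L^s}\le\|f\|_{L^1}^\kappa\|f\|_{L^t}^{1-\kappa}=\|f\|_{L^t}^{1-\kappa}.$$
Let $\varphi(u,u')$ be the kernel of $T^k$ with respect to $\nu$. Iterating from $f=\mathbf 1_u/\nu(u)$ yields
$$\|\varphi(u,\cdot)\|_{L^t}\le\nu(u)^{-\theta(1-\kappa)^k}.$$
We have $\theta t\le1$ and $(1-\kappa)^k\le1/H$. For independent $u,u'\sim\nu$, concavity therefore gives
$$\mathbb E\varphi^t\le\sum_u\nu(u)^{1-1/H}\le e .$$

Set $\Phi=e^{2a'/\theta}$ and $\tilde\varphi=\varphi\mathbf 1\{\varphi\le\Phi\}$. Since $t-1\ge\theta$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[(\varphi-\tilde\varphi)\|y(u')\|\big]\le\big(\mathbb E\,\varphi\|y(u')\|^2\big)^{1/2}\big(e\Phi^{-\theta}\big)^{1/2}\le2\delta .$$

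Draw $N=\lceil\Phi^2e^{2a'}\rceil$ independent points $u_i'\sim\nu$. Then $\log N\le6a'/\theta$. Define
$$\hat v(u)=\frac1N\sum_i\tilde\varphi(u,u_i')\,y(u_i').$$
Its sampling variance is at most $\Phi^2R^2/N\le\delta^2$. Hence $\mathbb E\|v-\hat v\|\le3\delta$, where the expectation includes the sampled points.

Let $\mathcal Y$ consist of the vectors $y(u_i')/\|y(u_i')\|$, with $0/0=0$. The required inequality holds with
$$c(u)=2\|v(u)-\hat v(u)\|+\frac{e^{-a'}}N\sum_i\tilde\varphi(u,u_i')\|y(u_i')\| .$$
The overall mean of $c$ is at most $6\delta+e^{-a'}R=7\delta$, so some choice of the points $u_i'$ has $\mathbb E\,c(u)\le7\delta$. ∎

For a dictionary $\mathcal U$ and a vector $z$, let $G_z$ be the Gibbs distribution on $\mathcal U$, with $G_z(u)\propto e^{\beta\langle u,z\rangle}$.

**Lemma 7 (prediction of a Gibbs sample).** *Assume $\mathsf{Est}(n_1,6a'/\theta,e^{-a'},e^{-10V})$. Let $\mathcal X,\mathcal U\subset\mathbb B$ be finite with $|\mathcal U|\le e^H$, and let $m_0\in\mathbb B$. There are distributions $Q(\cdot\mid\mathbf x)$ on $\mathcal U$, indexed by $\mathbf x\in\mathcal X^{n_1}$, such that every $r$-accurate pair satisfies*
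$$\big(P^{n_1}\otimes G_{\mu-m_0}\big)\Big(G_{\mu-m_0}(u)>e^hQ(u\mid\mathbf x)\Big)\le4e^{-V}.$$

**Proof.** Index the $r$-accurate pairs by $\omega$, and write $G_\omega=G_{\mu_\omega-m_0}$. Put $h_0=3\kappa H+4V+19$.

**Reduction to a prior.** Since $e^h\ge2e^{h_0}$, it suffices to find $Q$ with
$$\sum_{\mathbf x,u}P_\omega^{n_1}(\mathbf x)\big(G_\omega(u)-e^{h_0}Q(u\mid\mathbf x)\big)_+\le2e^{-V}\qquad\text{for all }\omega .$$
The left side is convex and continuous in $Q$. By the minimax theorem, we only need to bound its average under an arbitrary finitely supported prior $\Pi$.

Define
$$\gamma_0(\omega,u,\mathbf x)=\Pi(\omega)G_\omega(u)P_\omega^{n_1}(\mathbf x),\qquad \pi_1(u)=\sum_\omega\Pi(\omega)G_\omega(u).$$
Let $\pi_2$ be the $\mathbf x$-marginal of $\gamma_0$. Let $Q$ be the conditional law of $u$ given $\mathbf x$ under $\gamma_0$. Points with $\pi_2(\mathbf x)=0$ play no role.

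Let $\gamma$ be the restriction of $\gamma_0$ to the set where
$$G_\omega(u)>e^{h_0}Q(u\mid\mathbf x)\qquad\text{and}\qquad\pi_1(u)\ge e^{-H-V}.\tag{5}$$
The second condition removes mass at most $e^{-V}$. It is therefore enough to show that $\gamma$ has mass less than $e^{-V}$. Suppose that its mass is at least $e^{-V}$.

**A change of measure.** Choose $F_1,F_2\ge0$ with $\sum\pi_1F_1=\sum\pi_2F_2=1$ so as to maximize
$$M=\sum_{\omega,u,\mathbf x}\gamma(\omega,u,\mathbf x)\,F_1(u)^{1/s}F_2(\mathbf x)^\theta .$$
Constant functions show that $M\ge e^{-V}$. Define the probability measure $\nu=\gamma F_1^{1/s}F_2^\theta/M$. For the rest of this proof, expectations are taken under $\nu$.

By maximality, all $f,g\ge0$ satisfy
$$\mathbb E[f(u)g(\mathbf x)]\le\Big(\sum\pi_1F_1f^s\Big)^{1/s}\Big(\sum\pi_2F_2\,g^{1/\theta}\Big)^\theta .$$
Equality holds at $f=g=1$. Differentiating there shows that the marginals of $u$ and $\mathbf x$ are $\pi_1F_1$ and $\pi_2F_2$. Thus $(u,\mathbf x)$ satisfies (4).

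**The cost of the change of measure.** On the support of $\nu$, put
$$R_i=\frac{F_1^{1/s}F_2^\theta}{MF_i},\qquad i=1,2.$$
These functions depend only on $(u,\mathbf x)$, and
$$\nu(\omega,\mathbf x\mid u)=R_1\frac{\gamma(\omega,u,\mathbf x)}{\pi_1(u)},\qquad \nu(\omega,u\mid\mathbf x)=R_2\frac{\gamma(\omega,u,\mathbf x)}{\pi_2(\mathbf x)} .$$
It follows that $\mathbb ER_i^{-1}\le1$ and $\nu(u\mid\mathbf x)\le R_2Q(u\mid\mathbf x)$.

By (5), $F_1\le e^{H+V}$ on the support of $\nu$. Hence
$$R_1^{1-\theta}R_2^\theta=F_1^{\theta\kappa}/M\le e^{\theta\kappa H+2V}.\tag{6}$$
Jensen's inequality gives $\mathbb E\log R_1\ge0$, so (6) implies
$$\mathbb E\log\frac{\nu(u\mid\mathbf x)}{Q(u\mid\mathbf x)}\le\mathbb E\log R_2\le\kappa H+\frac{2V}\theta\le3\kappa H+4V .\tag{7}$$

Since $\theta\kappa H\le V$ and $\theta\le1/2$, inequality (6) also gives $R_1\le e^{6V}R_2^{-\theta/(1-\theta)}$. By Jensen's inequality, $\mathbb ER_1\le e^{6V}$. For every function $\psi(\omega,u,\mathbf x)\ge0$, Cauchy–Schwarz now yields
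$$\mathbb E\psi\le(\mathbb ER_1)^{1/2}\Big(\mathbb E\frac{\psi^2}{R_1}\Big)^{1/2}\le e^{3V}\Big(\sum_u\nu(u)\max_\omega\sum_{\mathbf x}P_\omega^{n_1}(\mathbf x)\,\psi^2\Big)^{1/2}.\tag{8}$$

**The conditional covariance is small.** Apply Lemma 6 under $\nu$, obtaining $v,w,\mathcal Y,c$. Let $m(\mathbf x)$ be the estimator that the hypothesis supplies for $\mathcal Y$. Write $\mu=\mu_\omega$, and let a bar denote conditional expectation given $\mathbf x$. Since $x_1$ and $m$ are functions of $\mathbf x$,
$$D:=\mathbb E\langle u-\bar u,\mu\rangle=\mathbb E\langle w-\bar w,\mu-x_1\rangle+\mathbb E\langle v-\bar v,\mu-m\rangle .$$

For the first term, (8) and $r$-accuracy give
$$\mathbb E|\langle w,\mu-x_1\rangle|\le e^{3V}r^{-1/2}\le\delta .$$
Lemma 6 gives $\mathbb E|\langle\bar w,\mu-x_1\rangle|\le2\delta$.

For the second term, consider the event $\|\mu-m\|_{\mathcal Y}>e^{-a'}$. By (8), its $\nu$-probability is at most $e^{3V}e^{-5V}\le\delta^2$. By Cauchy–Schwarz, it contributes at most $2\delta$. On its complement, $|\langle v-\bar v,\mu-m\rangle|\le c+\bar c$, which contributes at most $14\delta$. Altogether, $D\le19\delta$.

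**The contradiction.** Let $Z_\omega$ be the normalizing constant of $G_\omega$. For every $(\omega,\mathbf x)$ in the support of $\nu$, the Gibbs variational inequality states that
$$\log Z_\omega\ge\beta\langle\bar u(\mathbf x),\mu_\omega-m_0\rangle-\sum_{u'}\nu(u'\mid\mathbf x)\log\nu(u'\mid\mathbf x).$$
Taking expectations and using $\mathbb E\langle u-\bar u,m_0\rangle=0$, we obtain
$$\mathbb E\log\frac{G_\omega(u)}{\nu(u\mid\mathbf x)}\le\beta D\le19 .$$
Adding (7) gives $\mathbb E\log(G_\omega/Q)\le h_0$. This contradicts (5), which holds on the whole support of $\nu$. ∎

**Lemma 8 (recursion).** *If $\mathsf{Est}(n_1,6a'/\theta,e^{-a'},e^{-10V})$ and $\mathsf{Est}(n_2,h+2V,e^{-3a},e^{-V})$ hold, then so does*
$$\mathsf{Est}\big(n_1+n_2,\ H-1,\ 40e^{-a/2},\ 60e^{a-V}\big).$$

**Proof.** Replace $\mathcal U$ by $\mathcal U\cup-\mathcal U$, which has at most $e^H$ elements. Let $J=\lceil e^a\rceil$. For $j\le J$ and $u\in\mathcal U$, let $\xi_{j,u}$ be independent standard exponential variables, which we call clocks.

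**An ideal run.** Start from $m_1=0$. In round $j$, let $u_j$ maximize the score
$$\beta\langle u,\mu-m_j\rangle-\log\xi_{j,u}.$$
Let $m_{j+1}$ be the projection of $m_j+u_j/\sqrt J$ onto $\mathbb B$. The output is $\bar m=J^{-1}\sum_{j\le J}m_j$. This run does not use the observations.

Write $G_j=G_{\mu-m_j}$. The winner $u_j$ minimizes $\xi_{j,u}/G_j(u)$. Given the past, it therefore has law $G_j$, and the minimum $t_j$ is standard exponential. Given the winner, the wait until the second smallest value is independent of $t_j$ and exponential with rate at most one. Thus the two best scores differ by at most $z$ with probability at most $1-e^{-z}\le z$.

Summing the inequalities
$$\|m_{j+1}-\mu\|^2\le\|m_j-\mu\|^2-\frac2{\sqrt J}\langle u_j,\mu-m_j\rangle+\frac1J$$
gives $\sum_j\langle u_j,\mu-m_j\rangle\le\sqrt J$. Under $G_j$, the mean of $\langle u,\mu-m_j\rangle$ is at least $\|\mu-m_j\|_{\mathcal U}-H/\beta$. Hence
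$$\mathbb E\|\bar m-\mu\|_{\mathcal U}\le J^{-1/2}+H/\beta\le2e^{-a/2}.$$

Call the clocks *good* if:

- $\|\bar m-\mu\|_{\mathcal U}\le20e^{-a/2}$;
- $t_j\le2a$ in every round;
- the two best scores differ by more than $2e^{-2a}$ in every round.

The clocks are good with probability at least $0.9-3Je^{-2a}\ge3/4$.

**An empirical run.** Split the observations into batches $\mathbf x,\mathbf x'$ of sizes $n_1,n_2$. At the current point $m_j$, take the distributions $Q_j$ from Lemma 7 with $m_0=m_j$, and form the list
$$\mathcal L_j=\{u:\xi_{j,u}\le2a\,e^hQ_j(u\mid\mathbf x)\}.$$
If $1\le|\mathcal L_j|\le e^{h+2V}$, apply the second hypothesis to the dictionary $\mathcal L_j$, obtaining an estimate $m_j'(\mathbf x')$. Choose the winner by maximizing the score over $\mathcal L_j$, with $m_j'$ in place of $\mu$. If the list has any other size, choose the winner arbitrarily. Update as before.

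Only finitely many points $m_j$ and lists can occur, so the procedure is measurable.

**Comparison of the runs.** Evaluate $Q_j$, $\mathcal L_j$ and $m_j'$ along the ideal run. Under the product of $P^{n_1+n_2}$ and the law of the clocks, each round has three possible failures.

1. $G_j(u_j)>e^hQ_j(u_j\mid\mathbf x)$. This has mass at most $4e^{-V}$ by Lemma 7, because $m_j$ depends only on $\mu$ and the earlier clocks.
2. $|\mathcal L_j|>e^{h+2V}$. This has mass at most $2ae^{-2V}\le e^{-V}$, because the expected list size is at most $2ae^h$.
3. The list has an admissible size, but $\|m_j'-\mu\|_{\mathcal L_j}>e^{-3a}$. This has mass at most $e^{-V}$, because the list does not depend on $\mathbf x'$.

The total mass over all rounds is at most $6Je^{-V}\le12e^{a-V}$.

Suppose that the clocks are good and no failure occurs. Then $u_j\in\mathcal L_j$ in every round, and each estimated score is within $e^{-2a}$ of the true score. By induction on $j$, the two runs coincide.

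**Removal of the clocks.** By Markov's inequality, outside a set of samples of mass $60e^{a-V}$, a failure has probability at most $1/5$ over the clocks. For these samples, the empirical output lies within $20e^{-a/2}$ of $\mu$ in $\|\cdot\|_{\mathcal U}$ with probability greater than $1/2$.

Define $m(\mathbf x,\mathbf x')$ to be any point of $\mathbb B$ that lies within $20e^{-a/2}$ of the empirical output with probability greater than $1/2$. If there is no such point, take $0$. Outside the exceptional set, both $m$ and $\mu$ have this property. The two events intersect, so $\|m-\mu\|_{\mathcal U}\le40e^{-a/2}$. ∎

**Conclusion of the proof.** Put $L=\log r$. Let $\mathsf U(n,E,\alpha)$ be the following statement: there is an $\eta>0$ such that, for every $c\ge1$ and all sufficiently large $r$,
$$\mathsf{Est}\big(n,\tfrac12L^E,e^{-cL^\alpha},r^{-\eta}\big)$$
holds. This statement remains true when $E$ or $\alpha$ decreases.

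Taking $m=x_1$, Chebyshev's inequality and a union bound give $\mathsf U(1,1,\frac12)$.

Next let $\sigma,\alpha>0$ satisfy $\alpha+3\sigma\le\frac12$, and let $E\ge1+\sigma$. We claim that
$$\mathsf U\big(n_1,\max(1,E-\tfrac12),\alpha+3\sigma\big)\ \text{ and }\ \mathsf U(n_2,E-\sigma,\alpha)\quad\Longrightarrow\quad\mathsf U(n_1+n_2,E,\alpha).\tag{9}$$
Let $\eta_1,\eta_2$ be the exponents in the two hypotheses. Choose
$$H=L^E,\qquad\kappa=L^{-2\sigma},\qquad a=3cL^\alpha,\qquad V=\eta'L,\qquad\eta'=\min\Big(\frac{\eta_1}{10},\eta_2,\frac1{20}\Big).$$
For large $r$, condition (3) holds, and
$$a'=\mathcal O(L^{\alpha+2\sigma}\log L)\le L^{\alpha+3\sigma},$$
$$\frac{6a'}\theta\le12a'+\frac{6a'\kappa H}V=\mathcal O\big(L^{1/2}+L^{E-1+\alpha}\log L\big)\le\tfrac12L^{\max(1,E-1/2)},$$
$$h+2V\le3L^{E-2\sigma}+\tfrac7{20}L\le\tfrac12L^{E-\sigma}.$$
Lemma 8 therefore applies. Its error is at most $e^{-cL^\alpha}$, and its failure mass is at most $r^{-\eta'/2}$. This proves (9).

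Finally, take $\sigma=1/(12A-2)$ and $\alpha_i=\frac12-3\sigma i$. Then $\alpha_i>0$ for $0\le i\le2A-2$. We prove
$$\mathsf U\big((6A)^i,\ 1+i/2,\ \alpha_i\big)$$
by induction on $i$. The case $i=0$ was shown above.

Given case $i$, start from $\mathsf U((6A)^i,1+i/2,\alpha_{i+1})$ and apply (9) a total of $6A-1$ times with $\alpha=\alpha_{i+1}$. Case $i$ supplies the first hypothesis each time. Each application raises $E$ by $\sigma$ and adds $(6A)^i$ observations, which yields case $i+1$. The case $i=2A-2$ is Theorem 3. ∎

### A.4 Proof of Theorem 4 (FOLDL consistency with many targets)

**The estimator.** Condition on the targets and place the origin at $T^1$. Put $\varrho=\sqrt p\log p$ and $r=p^\tau$. Call a target *active* if $\|T^k\|\le\varrho$. If some observation has norm greater than $\varrho$, set $\tilde\lambda=0$.

Otherwise, divide the observations and the active targets by $\varrho$. Round them to a fixed finite $(2\sqrt r)^{-1}$-net $\mathcal X\subset\mathbb B$. The rounded targets form a dictionary $\mathcal U$, and for large $p$,
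$$\log|\mathcal U|\le\tfrac12(\log r)^{A+1}.$$
Apply Theorem 3 with exponent $A+1$ to the first $(6A+6)^{2A}$ rounded observations. Let $m$ be $\varrho$ times the result. Only finitely many dictionaries can occur, so $m$ is measurable.

Define
$$\tilde b_k=\langle\hat\mu-T^k,\hat\mu\rangle-\langle x_1,x_2\rangle+\langle T^k,m\rangle .$$
Let $\tilde\lambda$ minimize $\lambda^\top\hat A\lambda-2\lambda^\top\tilde b$ over intensities supported on the active targets.

**Accuracy of the linear term.** By (B2), the vectors $\mu,x_1,\dots,x_n$ all have norm at most $\varrho$, except with probability $\mathcal O(\log^{-4}p)$.

Suppose that $\|\mu\|\le\varrho$. Let $P$ be the law of a rounded observation, restricted to the event $\|x_1\|\le\varrho$. By (B1) and (B3), the pair $(\mu/\varrho,P)$ is $r$-accurate for large $p$.

By Theorem 3, there is thus an event $\mathcal G$ of probability $1-\mathcal O(\log^{-4}p)$ on which all the norms above are at most $\varrho$ and
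$$\max_{k\text{ active}}|\tilde b_k-b_k^\circ|\le\varrho^2\big(e^{-(\log r)^\alpha}+r^{-1/2}\big)+\big|\langle x_1,x_2\rangle-\langle\hat\mu,\mu\rangle\big| .\tag{10}$$
The last difference is a linear combination of $\langle x_1-\mu,x_2-\mu\rangle$ and the $\langle x_i-\mu,\mu\rangle$. Each of these has second moment $\mathcal O(p\|C\|_{\rm op})$. Hence the right side of (10) has expectation $\mathcal O(p/\log p)$.

**Comparison with the oracle.** Form $\lambda'$ from $\lambda^\star$ by moving the weights of inactive targets to $T^1$. Convexity and (B2) give
$$\mathbb E\|\hat\mu^{\rm MTS}(\lambda')-\hat\mu^{\rm MTS}(\lambda^\star)\|^2\le\max_k\frac{\mathbb E\|T^k-T^1\|^4}{\varrho^2}=\mathcal O\Big(\frac p{\log^2p}\Big).$$
Since $\Delta^{\rm MTS}(\lambda^\star)=\mathcal O(p)$, the risk of $\hat\mu^{\rm MTS}(\lambda')$ is at most $\Delta^{\rm MTS}(\lambda^\star)+\mathcal O(p/\log p)$.

On $\mathcal G$, identity (2) shows that the loss at $\tilde\lambda$ exceeds the loss at $\lambda'$ by at most four times the right side of (10).

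We always have $\|\hat\mu^{\rm MTS}(\tilde\lambda)-\hat\mu\|\le2\varrho$. The complement of $\mathcal G$ therefore contributes at most
$$2\big(\mathbb E\|\hat\mu-\mu\|^4\big)^{1/2}\,\mathbb P(\mathcal G^c)^{1/2}+8\varrho^2\,\mathbb P(\mathcal G^c)=\mathcal O\Big(\frac p{\log^2p}\Big)$$
to the risk. The total regret is at most $\mathcal O(p/\log p)$. Dividing by $\Delta^{\hat\mu}\ge p/(Bn)$ completes the proof. ∎
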